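# On the complementarity system for $\ell^p$-type problems with an arbitrary matrix, $p\in[0,1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares problems penalized by $|\Lambda x|_p^p$, $p\in[0,1)$, are studied without any rank assumption on $\Lambda$. Explicit weights, independent of the data, are given for which every global minimizer solves the complementarity system known for invertible $\Lambda$. They are the least weights valid for the problem together with its active set subproblems. The same weights yield an exact continuous relaxation. If $\Lambda$ is the gradient of a graph and $A^*A$ is a diagonally dominant M-matrix, the least constant weight for the unrestricted problem is identified as a ratio of an effective conductance to a number of edges. This gives the best lower bound on the jumps of global minimizers. For denoising, any smaller weight leaves the system without solutions for some data. Finally, a monotone algorithm is constructed whose cluster points solve the system for arbitrary $\Lambda$.

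**keywords:** nonsmooth nonconvex optimization, complementarity system, exact relaxation, Potts model, effective conductance, monotone algorithm.

**math. subclass:** 49K99, 90C26, 65K10.

## 1. Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^n}J(x)=\frac12|Ax-b|_2^2+\beta|\Lambda x|_p^p,\tag{1.1}$$
with $A\in\mathbb R^{m\times n}$, $\Lambda\in\mathbb R^{r\times n}$, $b\in\mathbb R^m$, $\beta>0$ and $p\in[0,1)$. We write $\varphi(t)=\beta|t|^p$, with $\varphi(0)=0$ also for $p=0$, so that the last term is $\sum_i\varphi((\Lambda x)_i)$. With a discrete gradient as $\Lambda$, such problems occur in image restoration, optimal control and fracture mechanics [7, 12].

Since $\varphi$ has infinite slope at the origin, the usual stationarity conditions leave the multipliers of the vanishing components of $\Lambda x$ unrestricted. A more selective condition is the following. For $c>0$ set
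$$\tau(c)=\Big(\frac{2\beta(1-p)}{c}\Big)^{\frac1{2-p}},\qquad \mu(c)=(2-p)\beta\,\tau(c)^{p-1}.$$
Given positive weights $B=(B_1,\dots,B_r)$, put $\tau_i=\tau(B_i)$ and $\mu_i=\mu(B_i)$. The *complementarity system* is
$$\begin{cases}A^*(Ax-b)+\Lambda^*\lambda=0,\quad y=\Lambda x,\\ |\lambda_i|\le\mu_i&\text{if }y_i=0,\\ |y_i|\ge\tau_i\ \text{ and }\ \lambda_i=\varphi'(y_i)&\text{if }y_i\ne0.\end{cases}\tag{1.2}$$
The last two lines say that $y_i$ minimizes $t\mapsto\frac{B_i}2(t-y_i-\lambda_i/B_i)^2+\varphi(t)$. Thus (1.2) describes the fixed points of the alternating augmented Lagrangian method with penalties $B_i$. Smaller weights give a stronger condition.

Ghilli and Kunisch [7, Theorem 4.1, Corollary 4.2] proved that global minimizers solve (1.2) when $\Lambda$ is invertible and $B_i=|A\Lambda^{-1}e_i|_2^2$, and based an active set method on this fact. Their proof changes variables and minimizes one coordinate at a time, following Ito and Kunisch [8]. This is impossible when the rows of $\Lambda$ are dependent, as they are for a two-dimensional gradient. Accordingly, such examples are treated in [7] only by smoothing. We ask for which weights (1.2) is a necessary optimality condition when $\Lambda$ is arbitrary.

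The answer is given by the weights $\bar B$ in (2.3), which depend only on $A$, $\Lambda$ and $p$. We prove that (1.2) is necessary whenever $B\ge\bar B$. The converse holds if one includes the subproblems in which some components of $\Lambda x$ are fixed at zero (Theorem 3.1).

For graph gradients and diagonally dominant M-matrices the subproblems are not needed: a constant weight $c$ works for (1.1) if and only if $c\ge\max_i\bar B_i$ (Theorem 4.1). For denoising, the same number is the threshold for solvability of (1.2) for all data (Theorem 4.3). For the M-matrix example of [7] on an $N\times N$ grid the threshold is $N^2/3+O(N)$. Computing it is NP-hard in general, but we give a monotone algorithm which finds suitable weights as it runs (Theorem 5.1).

We now compare with earlier work. Lower bounds for the nonzero entries of minimizers were proved in [5] for $\Lambda=I$, and in [12, 4, 16] for difference operators. The idea of perturbing a minimizer within the subspace on which its vanishing differences stay zero is already in [12]. These results concern mainly local minimizers, and they do not provide the multiplier bound in (1.2). To our knowledge the best constant for global minimizers was not known for dependent rows.

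For $p=0$ and $\Lambda=I$ our relaxation is the CEL0 functional of Soubies, Blanc-Féraud and Aubert [14]. Its scalar penalty is the quadratic envelope studied by Carlsson [3], who proved exactness for $\Lambda=I$ and $c>\|A\|^2$. We show that the natural analogue $A^*A\le c\,\Lambda^*\Lambda$ is insufficient for dependent rows, by an unbounded factor (Remark 4.1).

The splitting method of [9] assumes that $\Lambda$ is surjective. Arbitrary matrices are allowed in the recent theory of [17] for $p=0$, but stationarity there characterizes local minimizers and does not bound the multipliers. In [15], sufficient exact penalty parameters with nonsurjective operators are obtained for a different penalty, the trimmed $\ell^1$ norm.

Section 2 introduces the weights and a rounding procedure. The optimality conditions are derived in Section 3. Section 4 treats M-matrices and the examples, and Section 5 contains the algorithm.

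## 2. Existence and rounding for a relaxed problem

As in [7], we assume throughout that
$$\operatorname{Ker}A\cap\operatorname{Ker}\Lambda=\{0\}.\tag{2.1}$$

### 2.1. The relaxed functional and the weights

For $c>0$ define
$$\varphi_c(t)=\begin{cases}\mu(c)|t|-\frac c2t^2&\text{for }|t|\le\tau(c),\\ \varphi(t)&\text{for }|t|\ge\tau(c),\end{cases}\qquad J_B(x)=\frac12|Ax-b|_2^2+\sum_{i=1}^r\varphi_{B_i}((\Lambda x)_i).$$
Let $\chi(\rho)=(2-p)\rho^{1-p}-(1-p)\rho^{2-p}$ for $0\le\rho\le1$, and $\chi(\rho)=1$ for $\rho\ge1$.

**Lemma 2.1.**

(a) The function $\chi$ is continuous and strictly increasing on $[0,1]$, and $\varphi_c(t)=\varphi(t)\chi(|t|/\tau(c))$. Hence $0\le\varphi_c\le\varphi$, and $\varphi_c(t)<\varphi(t)$ exactly for $0<|t|<\tau(c)$.

(b) On $[0,\infty)$ the function $\varphi_c$ is concave, nondecreasing and $C^1$, with right derivative $\varphi_c'(0)=\mu(c)$.

(c) The function $ct+\varphi'(t)$ equals $\mu(c)$ at $t=\tau(c)$ and is strictly increasing for $t\ge\tau(c)$. If $t>\tau(c)$ and $s=t+\varphi'(t)/c$, then $t$ is the unique minimizer of $a\mapsto\frac c2(a-s)^2+\varphi(a)$.

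*Proof.* Write $\tau=\tau(c)$ and $\mu=\mu(c)$. Part (a) follows from $c=2\beta(1-p)\tau^{p-2}$ and $\chi'(\rho)=(1-p)(2-p)\rho^{-p}(1-\rho)$ on $(0,1)$. Part (b) follows from $\mu-c\tau=\varphi'(\tau)$.

For (c), note that $c+\varphi''(t)\ge c(1-p/2)$ for $t\ge\tau$. Thus $\frac c2(a-s)^2+\varphi_c(a)$ is convex on $\mathbb R$ and has the unique minimizer $t$. It is a minorant of the function in (c), with equality at $t$. ∎

Let $E=\{1,\dots,r\}$. For $x\in\mathbb R^n$ and $Z\subset E$ set
$$F(x)=\{i:(\Lambda x)_i=0\},\qquad X_Z=\{x:(\Lambda x)_i=0\text{ for all }i\in Z\}.$$
The sets $F(x)$ are the possible active sets, and we call them *flats*. Let $\mathcal F$ be the family of flats $F$ such that $A$ is injective on $X_F$.

If $F$ is a flat and $i\notin F$, the linear form $x\mapsto(\Lambda x)_i$ is nonzero on $X_F$. For $i,j\notin F$ write $i\sim_Fj$ if there is $\sigma_{ij}\neq0$ with $(\Lambda x)_i=\sigma_{ij}(\Lambda x)_j$ for all $x\in X_F$. This is an equivalence relation. Define
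$$q_{F,j}=\min\{|Ad|_2^2:\ d\in X_F,\ (\Lambda d)_j=1\},\qquad \nu_{F,j}=\sum_{i\sim_Fj}|\sigma_{ij}|^p,\tag{2.2}$$
and, with $\max\emptyset=0$,
$$\bar B_j=\max\Big\{\frac{q_{F,j}}{\nu_{F,j}}:\ F\in\mathcal F,\ j\notin F\Big\}.\tag{2.3}$$
Here $q_{F,j}$ is the least curvature of the data term when the $j$-th component moves within $X_F$. The number $\nu_{F,j}$ accounts for the components which must vanish together with it.

**Remark 2.1.** If $\Lambda$ is surjective, every subset of $E$ is a flat, $\nu_{F,j}=1$, and $q_{F,j}$ increases with $F$. Hence $\bar B_j=\min\{|Ad|_2^2:\Lambda d=e_j\}$. For invertible $\Lambda$ these are the weights of [7].

### 2.2. The rounding procedure

Given $x$, we construct $x'$ with $J(x')\le J_B(x)$. As in pipage rounding [1], we repeatedly move to an endpoint of a segment along which a functional is concave. The functional $J_B$ need not be concave along our segments, so we use a discontinuous modification of it.

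Let $\mathcal M\subset E$ be a set of marked indices, $y=\Lambda x$ and $F=F(x)$. For $i\notin F$ set
$$\rho_i(x,\mathcal M)=\min\Big(\{1\}\cup\{|y_l|/\tau_l:\ l\in\mathcal M\setminus F,\ l\sim_Fi\}\Big),$$
and define
$$R(x,\mathcal M)=\frac12|Ax-b|_2^2+\sum_{i\notin F}\varphi(y_i)\,\chi(\rho_i(x,\mathcal M)).$$
By Lemma 2.1(a),
$$R(x,E)\le J_B(x),\qquad R(x,\emptyset)=J(x).\tag{2.4}$$

**Algorithm 1** (Rounding)

1. Take $x$ as input and set $\mathcal M=E$.
2. Set $y=\Lambda x$ and $F=F(x)$. Remove from $\mathcal M$ every $i$ with $y_i=0$ or $|y_i|\ge\tau_i$. If $F\in\mathcal F$ and $\mathcal M=\emptyset$, return $x$.
3. If $F\notin\mathcal F$, choose $0\ne d\in\operatorname{Ker}A\cap X_F$. Let $\Theta$ be the largest open interval containing $0$ on which $F(x+td)=F$.
4. If $F\in\mathcal F$, choose $j\in\mathcal M$ with least $|y_j|/\tau_j$, and let $d$ attain $q_{F,j}$. Let $\Theta$ be the largest open interval containing $0$ on which $F(x+td)=F$ and $|y_j+t|<\tau_j$.
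5. Among the finite endpoints $t$ of $\Theta$, take one with least $R(x+td,\mathcal M)$. Replace $x$ by $x+td$ and go to 2.

**Proposition 2.2.** *Algorithm 1 stops after at most $r+\operatorname{rank}\Lambda$ moves. Its output $x'$ satisfies $F(x)\subset F(x')\in\mathcal F$. If*
$$q_{F,j}\le\nu_{F,j}B_j\tag{2.5}$$
*for every pair $(F,j)$ met in line 4, in particular if $B\ge\bar B$, then $J(x')\le J_B(x)$.*

*Proof.* **Step (i): termination.** In line 4 the interval $\Theta$ is bounded. In line 3 we have $\Lambda d\ne0$ by (2.1), so $\Theta$ has a finite endpoint. Since $d\in X_F$, the flat never shrinks. After each move, either $\dim X_F$ decreases or the index $j$ leaves $\mathcal M$. This proves the first two claims.

By (2.4), it remains to show that $R$ never increases. Line 2 does not change its value, so we consider a move.

**Step (ii): $h(t)=R(x+td,\mathcal M)$ is concave on $\Theta$.** On $\Theta$ the flat is fixed, and for $i\notin F$ the function $y_i(t)=(\Lambda(x+td))_i$ is affine and of constant sign. If the class of $i$ does not meet $\mathcal M$, the $i$-th term of $R$ is $\varphi(y_i(t))$. Otherwise
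$$\rho_i=\min\{1,|y_i(t)|/\theta_i\},\qquad\theta_i=\max\{|\sigma_{il}|\tau_l:\ l\in\mathcal M,\ l\sim_Fi\},$$
and the term is $\varphi_c(y_i(t))$, where $c$ is determined by $\tau(c)=\theta_i$. In both cases it is concave in $t$.

In line 3 the quadratic term is constant, so $h$ is concave. In line 4 its second derivative is $q_{F,j}$. Within a class, the ratios of the components do not depend on $t$. The choice of $j$ therefore gives $\rho_i=|y_j+t|/\tau_j$ for all $i\sim_Fj$ and $t\in\Theta$. The terms of this class add up to $\nu_{F,j}\varphi_{B_j}(y_j+t)$, whose second derivative is $-\nu_{F,j}B_j$. Concavity follows from (2.5).

**Step (iii): the endpoints.** Since $h$ is concave and nonnegative on $\Theta$, there is a finite endpoint $t_0$ at which its limit from within $\Theta$ is at most $h(0)$.

Let $F_0=F(x+t_0d)\supset F$. At $t_0$ the nonnegative terms with $i\in F_0\setminus F$ disappear from $R$. If $i\notin F_0$ and $l\sim_Fi$, then $l\notin F_0$ and $l\sim_{F_0}i$. Thus the remaining classes can only grow, and $\rho_i(x+t_0d,\mathcal M)$ is at most the limit of $\rho_i(x+td,\mathcal M)$. As $\chi$ is continuous and nondecreasing, $R(x+t_0d,\mathcal M)\le h(0)$. ∎

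**Theorem 2.3.** *Let $B\ge\bar B$ be positive weights and let $Z\subset E$. Then $J$ has a minimizer on $X_Z$, and $\min_{X_Z}J=\min_{X_Z}J_B$. If $B_i>\bar B_i$ for all $i$, the two functionals have the same global minimizers on $X_Z$.*

*Proof.* Apply Algorithm 1 to a minimizing sequence of $J_B$ in $X_Z$. The outputs belong to $X_Z$ and have bounded residuals $|Ax-b|_2$. They also lie in finitely many subspaces on which $A$ is injective, so they are bounded. By lower semicontinuity, a cluster point $\bar x$ satisfies $J(\bar x)\le\inf_{X_Z}J_B$. Since $J_B\le J$, the first claim follows, and every minimizer of $J$ minimizes $J_B$.

For the last claim take $B'$ with $\bar B_i<B_i'<B_i$ for all $i$, and let $x$ minimize $J_B$ on $X_Z$. If $0<|(\Lambda x)_i|<\tau(B_i)$ for some $i$, Lemma 2.1(a) gives $J_{B'}(x)<J_B(x)=\min_{X_Z}J$. This contradicts the first claim for $B'$. Hence $J(x)=J_B(x)$. ∎

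## 3. Necessary optimality conditions

Active set methods minimize $J$ on the subspaces $X_Z$. The corresponding system, denoted $(1.2)_Z$, is (1.2) with $x\in X_Z$ and with no restriction on $\lambda_i$ for $i\in Z$. The case $Z=\emptyset$ is the original problem.

**Theorem 3.1.** *For positive weights $B$ the following are equivalent.*

1. *$B_i\ge\bar B_i$ for all $i$.*
2. *For all $b$ and $Z$, $\inf_{X_Z}J_B=\min_{X_Z}J$.*
3. *For all $b$ and $Z$, every global minimizer of $J$ on $X_Z$ solves $(1.2)_Z$ with some $\lambda$.*
4. *For all $b$ and $Z$, every global minimizer $\bar x$ of $J$ on $X_Z$ satisfies $|(\Lambda\bar x)_i|\ge\tau_i$ whenever $(\Lambda\bar x)_i\ne0$.*

*In particular, if $B\ge\bar B$, every global minimizer of (1.1) solves (1.2).*

To prove that the weights cannot be lowered, we choose data which send the irrelevant components to infinity. Let $F\in\mathcal F$ and $j\notin F$, let $d$ attain $q_{F,j}$, and set $F'=F\cup\{i:i\sim_Fj\}$. No form $x\mapsto(\Lambda x)_i$ with $i\notin F'$ vanishes identically on $X_{F\cup\{j\}}$. Hence there is $z$ with $F(z)=F'$. For $s\in\mathbb R$ define
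$$J_\infty(u)=\frac12|A(u-sd)|_2^2+\sum_{i\in F'}\varphi((\Lambda u)_i).\tag{3.1}$$

**Lemma 3.2.** *Let $Z\subset F$, let $A$ be injective on $X_Z$, and suppose that $td$ is the unique minimizer of $J_\infty$ on $X_Z$. If $x_L$ minimizes $J$ on $X_Z$ for $b=A(Lz+sd)$, then $(\Lambda x_L)_j\to t$ as $L\to\infty$.*

*Proof.* We have $J(Lz+u)=\beta|L\Lambda z|_p^p+J_\infty(u)+\varepsilon_L(u)$, where
$$\varepsilon_L(u)=\sum_{i\notin F'}\big[\varphi(L(\Lambda z)_i+(\Lambda u)_i)-\varphi(L(\Lambda z)_i)\big].$$
Subadditivity of $\varphi$ gives $|\varepsilon_L(u)|\le\beta|\Lambda u|_p^p$. Since $p<1$, we also have $\varepsilon_L\to0$ uniformly on bounded sets.

The vector $u_L=x_L-Lz$ minimizes $J_\infty+\varepsilon_L$ on $X_Z$. Comparison with $u=0$ and the injectivity of $A$ show that $u_L$ is bounded. By lower semicontinuity its cluster points minimize $J_\infty$, so $u_L\to td$. Finally $(\Lambda z)_j=0$ and $(\Lambda d)_j=1$. ∎

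*Proof of Theorem 3.1.* The implication $1\Rightarrow2$ is Theorem 2.3, and $3\Rightarrow4$ is immediate.

$2\Rightarrow3$. Let $\bar x$ minimize $J$ on $X_Z$ and let $\bar y=\Lambda\bar x$. From $J_B(\bar x)\le J(\bar x)=\inf_{X_Z}J_B$ we see that $\bar x$ minimizes $J_B$ and that $J_B(\bar x)=J(\bar x)$. By Lemma 2.1(a), each $\bar y_i$ is zero or satisfies $|\bar y_i|\ge\tau_i$.

Put $w_i=\varphi_{B_i}'(|\bar y_i|)\geq 0$. By Lemma 2.1(b),
$$J_B(x)\le\frac12|Ax-b|_2^2+\sum_i\Big[\varphi_{B_i}(\bar y_i)+w_i\big(|(\Lambda x)_i|-|\bar y_i|\big)\Big],\tag{3.2}$$
with equality at $\bar x$. So $\bar x$ minimizes the convex right-hand side on $X_Z$. Hence $A^*(A\bar x-b)+\Lambda^*\lambda=0$ for some $\lambda$ with $\lambda_i\in w_i\,\partial|\cdot|(\bar y_i)$ for $i\notin Z$. Now $w_i=\mu_i$ if $\bar y_i=0$, and $w_i=\varphi'(|\bar y_i|)$ otherwise. This is $(1.2)_Z$.

$4\Rightarrow1$. Suppose that $B_j<\omega:=q_{F,j}/\nu_{F,j}$ for some $F\in\mathcal F$ with $j\notin F$. Choose $t\in(\tau(\omega),\tau_j)$, $s=t+\varphi'(t)/\omega$ and $Z=F$. For $u\in X_F$ and $a=(\Lambda u)_j$, definition (2.2) gives
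$$J_\infty(u)\ge\nu_{F,j}\Big[\frac\omega2(a-s)^2+\varphi(a)\Big].$$
Since $A$ is injective on $X_F$, equality holds exactly for $u=ad$. By Lemma 2.1(c), $td$ is the unique minimizer of $J_\infty$ on $X_F$. Lemma 3.2 gives $0<(\Lambda x_L)_j<\tau_j$ for large $L$, contradicting statement 4. ∎

**Remark 3.1.** In general the sets $Z$ cannot be omitted from the equivalence, even for $\Lambda=I$. Let $A=(1\ \ 2)$ and $p>0$. Every global minimizer has $x_1=0$, since otherwise $(0,x_2+x_1/2)$ is better. Moreover $|\lambda_1|=|\lambda_2|/2\le\mu(4)/2$. So (1.2) is necessary for $B=(2^{-p/(1-p)},4)$, whereas $\bar B=(1,4)$.

## 4. The optimal constant weight: M-matrix case

### 4.1. The threshold

Let $V=\{0,1,\dots,n\}$. Setting $x_0=0$, we identify $\mathbb R^n$ with the functions on $V$ modulo constants. Graphs may have multiple edges. In this section we make two assumptions.

- The components of $\Lambda x$ are the differences $x_u-x_v$ along the edges of a graph $G$ on $V$, which has at least one edge.
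- $|Ax|_2^2=\sum_{e=uv\in H}\kappa_e(x_u-x_v)^2$ for a connected graph $H$ on $V$ with conductances $\kappa_e>0$.

The second assumption says that $A^*A$ is a nonsingular, weakly diagonally dominant M-matrix. Connectedness of vertex sets will refer to $G$, and $\nu(S,T)$ denotes the number of edges of $G$ between $S$ and $T$.

Flats correspond to partitions of $V$ into connected blocks, and $X_F$ consists of the functions which are constant on each block. All flats belong to $\mathcal F$. If the edge $j$ joins the blocks $S$ and $T$, then $\nu_{F,j}=\nu(S,T)$. Moreover $q_{F,j}$ is the effective conductance $\mathcal C_F(S,T)$ in $H$ after each block has been contracted to a point. Thus
$$\bar c:=\max_j\bar B_j=\max_{F,S,T}\frac{\mathcal C_F(S,T)}{\nu(S,T)},\tag{4.1}$$
where $S,T$ range over the adjacent blocks of $F$. This number does not depend on $p$.

**Theorem 4.1.** *Let $B_i=c$ for all $i$. Each of the statements 2, 3, 4 of Theorem 3.1, required only for $Z=\emptyset$, is equivalent to $c\ge\bar c$. In particular, the infimum of the nonzero jumps $|(\Lambda\bar x)_i|$, over all $b$ and all global minimizers $\bar x$ of (1.1), equals*
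$$\big(2\beta(1-p)/\bar c\big)^{\frac1{2-p}}.$$

We need an elementary fact on cuts.

**Lemma 4.2.** *Let $C\subset V$ be connected. Let $\Phi$ be a function on the subsets of $C$ which is subadditive on disjoint sets and satisfies $\Phi(\emptyset)=0$ and $\Phi(W)=\Phi(C\setminus W)$. If $\Phi(W)\le\bar c\,\nu(W,C\setminus W)$ whenever $W$ and $C\setminus W$ are nonempty and connected, then this inequality holds for all $W\subset C$.*

*Proof.* If $W$ is nonempty and connected, each component $K$ of $C\setminus W$ has a connected complement in $C$. Hence
$$\Phi(W)\le\sum_K\Phi(K)\le\bar c\sum_K\nu(K,C\setminus K)=\bar c\,\nu(W,C\setminus W).$$
For general $W$, sum over its components. ∎

The proof of the theorem uses two classical tools: the decomposition of an electrical current into paths (see [11]) and the representation of a metric by cuts (see [10]).

*Proof of Theorem 4.1.* The implications $1\Rightarrow2\Rightarrow3\Rightarrow4$ were proved for each fixed $Z$. It remains to contradict statement 4 with $Z=\emptyset$ when $c<\bar c$.

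Let $F,S,T$ attain (4.1), let $j$ join $S$ and $T$, and let $d$ attain $q=q_{F,j}$. We may assume $d=1$ on $S$ and $d=0$ on $T$. The flat $F'$ in (3.1) is obtained by merging $S$ and $T$. We call its blocks *cells*.

**Step (i): the quadratic term.** Truncation does not increase $|Ad|_2$ and the minimizer is unique, so $0\le d\le1$. Orient each edge $e=uv$ of $H$ with $d_u\ne d_v$ so that $d_u>d_v$, and write $\delta_ex=x_u-x_v$.

By optimality of $d$, the current $\kappa_e\delta_ed$ is conserved at each block of $F$ other than $S$ and $T$. No current enters $S$ or leaves $T$. The contracted graph has no directed cycles, since $d$ decreases along each oriented edge. Hence
$$\kappa_e\delta_ed=\sum_{\gamma\ni e}f_\gamma,\qquad f_\gamma>0,$$
for finitely many directed paths $\gamma$ from $S$ to $T$ in the contracted graph.

Set $D_\gamma(x)=\sum_{e\in\gamma}\delta_ex$. Then
$$D_\gamma(d)=1,\qquad\sum_\gamma f_\gamma D_\gamma(x)=(Ad,Ax),\qquad\sum_\gamma f_\gamma=q.\tag{4.2}$$
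The Cauchy–Schwarz inequality gives $D_\gamma(x)^2\le\sum_{e\in\gamma}(\delta_ex)^2/\delta_ed$. Therefore
$$\sum_\gamma f_\gamma D_\gamma(x)^2\le|Ax|_2^2\qquad\text{for all }x.\tag{4.3}$$

**Step (ii): the penalty.** We claim that
$$\sum_\gamma f_\gamma\,\varphi(D_\gamma(x))\le\bar c\sum_{i\in F'}\varphi((\Lambda x)_i)\qquad\text{for all }x.\tag{4.4}$$
After $S$ and $T$ are merged, each $\gamma$ is closed and passes through each cell at most once. If it enters the cell $C$ at $v$ and leaves it at $u$, put $D_{\gamma,C}(x)=x_u-x_v$. If it avoids $C$, put $D_{\gamma,C}=0$. Then $D_\gamma=\sum_CD_{\gamma,C}$. Since $\varphi$ is subadditive, it suffices to prove for each cell that
$$\sum_\gamma f_\gamma|D_{\gamma,C}(x)|^p\le\bar c\sum_{uv\in G,\ u,v\in C}|x_u-x_v|^p.\tag{4.5}$$

For an indicator function $x=1_W$ with $W\subset C$, this reads
$$\Phi(W):=\sum_\gamma f_\gamma|D_{\gamma,C}(1_W)|\le\bar c\,\nu(W,C\setminus W).\tag{4.6}$$
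Suppose first that $W$ and $C\setminus W$ are nonempty and connected. Splitting the cell $C$ into these two sets gives a flat $F''$. Its conductance $\mathcal C_{F''}(W,C\setminus W)$ is attained by a function $d''$ which differs from $1_W$ by a function constant on each cell. Hence $D_\gamma(d'')=D_{\gamma,C}(1_W)\in\{0,\pm1\}$. By (4.3) and the maximality in (4.1),
$$\Phi(W)=\sum_\gamma f_\gamma D_\gamma(d'')^2\le|Ad''|_2^2\le\bar c\,\nu(W,C\setminus W).$$
Lemma 4.2 extends (4.6) to all $W\subset C$.

If $p=0$, summing (4.6) over the level sets of $x$ in $C$ gives twice (4.5). If $p>0$, apply (4.6) to $W=\{u\in C:a\le x_u\le a+\ell\}$ and integrate, using
$$\int_0^\infty\!\!\int_{\mathbb R}\big|1_{[a,a+\ell]}(\xi)-1_{[a,a+\ell]}(\xi')\big|\,da\,\frac{d\ell}{\ell^{2-p}}=\int_0^\infty\frac{2\min\{\ell,|\xi-\xi'|\}}{\ell^{2-p}}\,d\ell=\frac{2|\xi-\xi'|^p}{p(1-p)}.$$
This proves (4.5), and hence (4.4).

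**Step (iii): conclusion.** Choose $t\in(\tau(\bar c),\tau(c))$ and $s=t+\varphi'(t)/\bar c$. By (4.2)–(4.4) and Lemma 2.1(c), every $u\in\mathbb R^n$ satisfies
$$J_\infty(u)\ge\sum_\gamma f_\gamma\Big[\frac12(D_\gamma(u)-s)^2+\frac{\varphi(D_\gamma(u))}{\bar c}\Big]\ge q\Big[\frac12(t-s)^2+\frac{\varphi(t)}{\bar c}\Big]=J_\infty(td).$$
If equality holds throughout, then $D_\gamma(u)=t$ for all $\gamma$ and $|A(u-sd)|_2^2=q(t-s)^2$. By (4.2) also $(Ad,A(u-sd))=q(t-s)$. Expanding the square gives $|A(u-td)|_2^2=0$.

Thus $td$ is the unique minimizer of $J_\infty$ on $\mathbb R^n$. Lemma 3.2 with $Z=\emptyset$ yields global minimizers of (1.1) with a jump in $(0,\tau(c))$. ∎

### 4.2. Denoising

Let $A=I$ and let $G$ be a graph on $\{1,\dots,n\}$. Then $H$ is the star centred at $0$, and (4.1) becomes
$$\bar c=\max_{S,T}\frac{|S|\,|T|}{(|S|+|T|)\,\nu(S,T)},\tag{4.7}$$
the maximum being over disjoint, connected, adjacent sets. Below this value the system can fail to have any solution.

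**Theorem 4.3.** *For denoising with $B_i=c$, the system (1.2) has a solution for every $b$ if and only if $c\ge\bar c$.*

*Proof.* Sufficiency follows from Theorems 2.3 and 3.1. Let $c<\bar c$, let $S,T$ attain (4.7), and put $U=S\cup T$ and $s=\mu(\bar c)/\bar c$. By Lemma 4.2,
$$|W|\,|U\setminus W|/|U|\le\bar c\,\nu(W,U\setminus W)\qquad\text{for all }W\subset U.\tag{4.8}$$

Let $b_L$ equal $s$ on $S$, $0$ on $T$, and $L$ on $\{1,\dots,n\}\setminus U$. Suppose that (1.2) has a solution $(x_L,\lambda_L)$ for every $L$. All multipliers are bounded by $\mu(c)$, so $x_L-b_L=-\Lambda^*\lambda_L$ is bounded. On the edges leaving $U$, the jumps therefore tend to infinity and the multipliers tend to zero. The set of pairs $(y_i,\lambda_i)$ allowed by (1.2) is closed. Along a subsequence we thus obtain a solution $(x,\lambda)$ of (1.2) on the graph induced by $U$, with datum $s1_S$.

**Case 1: $x$ is constant.** Summing the first equation of (1.2) over $U$ gives $x=s|S|/|U|$. Summing it over $S$ then gives $s|S||T|/|U|\le\mu(c)\,\nu(S,T)$. This means $\mu(\bar c)\le\mu(c)$, which is false.

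**Case 2: $x$ is not constant.** Since $U$ is connected, $\Delta:=\max x-\min x\ge\tau(c)>\tau(\bar c)$. Let $W_+$ and $W_-$ be the sets on which the maximum and the minimum are attained. On each edge leaving one of them, $\varphi'(|y_i|)\ge\varphi'(\Delta)\ge0$. Averaging the first equation of (1.2) over these sets gives
$$\max x+\varphi'(\Delta)\frac{\nu(W_+,U\setminus W_+)}{|W_+|}\le s,\qquad\min x-\varphi'(\Delta)\frac{\nu(W_-,U\setminus W_-)}{|W_-|}\ge0.$$
We subtract and use (4.8) and Lemma 2.1(c):
$$s\ge\Delta+\frac{\varphi'(\Delta)}{\bar c}\Big(2-\frac{|W_+|+|W_-|}{|U|}\Big)\ge\Delta+\frac{\varphi'(\Delta)}{\bar c}>\frac{\mu(\bar c)}{\bar c}=s.$$
This is again a contradiction. ∎

For the complete graph, (4.7) gives $\bar c=1/2$, independently of $n$. For an $N\times N$ image with $N\ge3$,
$$N(N-2)/4\le\bar c\le N^2/4.$$
The upper bound is immediate. For the lower bound, take the two sides of a middle column and add one pixel of that column to one side.

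Consequently, for each penalty $c<N(N-2)/4$ there is an image for which the augmented Lagrangian iteration of [7, Section 4.2], applied to (1.1) with this gradient, has no fixed point.

### 4.3. The five-point Laplacian

Consider the example of [7, Section 3.4] on an $N\times N$ grid. The common factor $N+1$ in $A$ and $\Lambda$ is removed by rescaling $x$. Then $H$ is the grid with unit conductances, together with $4N$ edges joining its four sides to the vertex $0$. The graph $G$ is obtained by deleting the $2N$ of these edges which belong to the right and upper sides.

**Proposition 4.4.** *For $N\ge9$,*
$$\frac{(N-6)(N-8)}3\le\bar c\le\frac{N^2}3+3N+2.$$

*Proof.* Let $S,T$ be adjacent blocks of a flat $F$, let $U=S\cup T$, and let $\ell$ be the number of edges of $H$ leaving $U$. The function equal to $1$ on $S$, $0$ on $T$ and $1/2$ elsewhere shows that
$$\mathcal C_F(S,T)\le\nu(S,T)+2N+\ell/4.$$
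Grid vertices have degree $4$ in $H$, and the vertex $0$ has degree $4N$. Counting degrees outside $U$ and inside the connected set $U$ gives
$$\ell\le4|V\setminus U|+4N,\qquad\ell\le4|U|+4N-2(|U|-1).$$
The first inequality plus twice the second yields $3\ell\le4N^2+12N+8$. The upper bound follows.

For the lower bound we use two interlocking combs in $\{1,\dots,N\}^2$, with congruences taken modulo $6$:
$$S=\{(i,k):\ i\le N-2,\ k\ge3,\ \text{and }(i=1\text{ or }k=N\text{ or }i+k\equiv1,2)\}\cup\{(1,1),(1,2)\},$$
$$T=\{(i,k):\ i\ge3,\ k\le N-2,\ \text{and }(i=N\text{ or }k=1\text{ or }i+k\equiv4,5)\}\cup\{(2,1)\}.$$
Each diagonal staircase of $S$ reaches the left or upper side, and each staircase of $T$ reaches the right or lower side. So both sets are connected. They are disjoint, and the only edge between them joins $(1,1)$ to $(2,1)$. Let all other blocks be singletons.

There are at least $(N-6)(N-8)/3$ vertices with $4\le i,k\le N-3$ and $i+k$ divisible by $3$. Each has two neighbours in $S$ and two in $T$. Its four edges therefore contribute at least $\min_a[2(1-a)^2+2a^2]=1$ to $\mathcal C_F(S,T)$. These sets of edges are disjoint, which proves the lower bound. ∎

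**Remark 4.1.** The Cauchy–Schwarz inequality along rows and columns gives $A^*A\le(N+1)\Lambda^*\Lambda$. Thus no condition of the form $K A^*A\le c\,\Lambda^*\Lambda$, with a universal constant $K$, ensures that (1.2) is necessary or that $J_B$ is exact. For the mesh $N=63$ used in [7], we have $1045\le\bar c\le1514$.

### 4.4. Complexity

The next result shows that, unless P = NP, the column formula of the invertible case has no efficiently computable counterpart.

**Proposition 4.5.** *Computing $\bar c$ from $G$, $H$ and $\kappa$ is NP-hard.*

*Proof.* Let $H_0$ be a connected graph on $N\ge2$ vertices, and let $K$ be the size of its maximum cut. Computing $K$ is NP-hard [6]. Let $G$ be the complete graph on these vertices, with every edge subdivided by a new vertex. Let $H$ consist of $H_0$ with unit conductances, together with one edge of conductance $N^{-2}$ from each new vertex to an old one. Testing with $1_S$ shows that every conductance in (4.1) is at most $K+1/2$.

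Conversely, take a maximum cut of $H_0$. Add to each side the new vertices of the pairs within that side, and add to one side the new vertex of a single crossing pair. The resulting sets $S,T$ are connected and $\nu(S,T)=1$. With all other blocks singletons, $\mathcal C_F(S,T)\ge K$. Hence $K=\lfloor\bar c\rfloor$. ∎

## 5. A monotone algorithm for the optimality conditions

We return to arbitrary $A$ and $\Lambda$ satisfying (2.1). The algorithm alternates a reweighted $\ell^1$ step for $J_B$, as in [2, 13], with rounding. For $p=0$ and $\Lambda=I$, descent on the relaxation was combined with a thresholding step in [14]. Here a weight is raised only when the rounding requires it, so $\bar B$ is never computed.

**Algorithm 2** (Monotone scheme with rounding)

1. Choose $x^0$, $\eta>0$ and positive weights $B=B^0$. Set $k=0$.
2. Set $w_i^k=\varphi_{B_i}'(|(\Lambda x^k)_i|)$. Compute the minimizer $\hat x^k$ of the convex functional
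$$\frac12|Ax-b|_2^2+\frac\eta2|x-x^k|_2^2+\sum_iw_i^k|(\Lambda x)_i|,$$
together with a multiplier $\lambda^k$ such that
$$A^*(A\hat x^k-b)+\eta(\hat x^k-x^k)+\Lambda^*\lambda^k=0,\qquad\lambda_i^k\in w_i^k\,\partial|\cdot|((\Lambda\hat x^k)_i).\tag{5.1}$$
3. Run Algorithm 1 from $\hat x^k$. If its line 4 meets a pair $(F,j)$ violating (2.5), interrupt it, set $B_j=q_{F,j}/\nu_{F,j}$ and go to 2.
4. Otherwise let $x^{k+1}$ be its output, increase $k$ by one and go to 2.

**Theorem 5.1.** *The weights change finitely many times, and their final values satisfy $B_i\le\max\{B_i^0,\bar B_i\}$. We have $J(x^{k+1})\le J(x^k)$, with strict inequality unless $(x^k,\lambda^k)$ solves (1.2) for the current weights. The sequence $(x^k,\lambda^k)$ is bounded. Each of its cluster points solves (1.2) for the final weights, and hence for all larger weights.*

*Proof.* Each change raises some $B_j$ to one of the finitely many ratios in (2.3). This proves the first claim.

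Inequality (3.2) uses only concavity, so it holds with $\Lambda x^k$ and $w^k$ in place of $\bar y$ and $w$. Together with Proposition 2.2 it gives
$$J(x^{k+1})\le J_B(\hat x^k)\le J_B(x^k)-\frac\eta2|\hat x^k-x^k|_2^2.$$
With $y^k=\Lambda x^k$, we obtain
$$J(x^{k+1})+\frac\eta2|\hat x^k-x^k|_2^2+\sum_i\big(\varphi-\varphi_{B_i}\big)(y_i^k)\le J(x^k).\tag{5.2}$$
If $J(x^{k+1})=J(x^k)$, then $\hat x^k=x^k$ and no $|y_i^k|$ lies in $(0,\tau_i)$. In that case (5.1) reduces to (1.2).

For $k\ge1$ we have $F(x^k)\in\mathcal F$ and $|Ax^k-b|_2^2\le2J(x^0)$, so $x^k$ is bounded. The multipliers are bounded since $|\lambda_i^k|\le w_i^k\le\mu_i$.

Let $(\bar x,\bar\lambda)$ be a cluster point and $\bar y=\Lambda\bar x$. Summing (5.2) after the last change of weights gives
$$\hat x^k-x^k\to0,\qquad(\varphi-\varphi_{B_i})(y_i^k)\to0.$$
The function $\varphi-\varphi_{B_i}$ is positive and continuous for $0<|t|<\tau_i$. Hence $\bar y_i=0$ or $|\bar y_i|\ge\tau_i$.

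By Lemma 2.1(b), along the subsequence $w_i^k$ tends to $\mu_i$ in the first case and to $\varphi'(|\bar y_i|)$ in the second. Passing to the limit in (5.1) yields (1.2). The statement on larger weights holds because $\tau$ is decreasing and $\mu$ is increasing. ∎

**Remark 5.1.** The convergence result for the active set method in [7] assumes $\Lambda=I$, diagonal dominance and strict complementarity. Theorem 5.1 concerns a different algorithm and needs only (2.1). It does not assert that the whole sequence converges, or that its cluster points are global minimizers.
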